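# NONPARAMETRIC CONFIDENCE SETS FOR DENSITIES IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

Running Head: Confidence Sets in Total Variation

We determine how far an honest confidence set for a density on $\mathbb R^d$ can adapt when loss and smoothness are both measured in $L_1$. We construct one randomized set with finite-sample coverage over a given ball of $r$-smooth densities, with no condition on tails or boundedness. We bound its diameter, in probability, over every class with smoothness $s\ge r$ and bounded $a$th moment. We also prove lower bounds for all honest sets, provided the radii of the classes are large enough. The bounds have the same order if neither $s$ nor $a$ equals $d/2$ or $d$, and agree up to logarithms otherwise. The rule from the $L_2$ theory, that adaptation is possible exactly when $s\le 2r$, fails in both directions. No honest set adapts to any $s\in(r,d/2)$. Yet for densities on $\mathbb R^3$ with bounded second moments and $r=3$, our set adapts to every $s>3$.

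AMS subject classification. Primary 62G07, 62G15; secondary 62C20, 62G10.

Keywords and Phrases: Adaptive confidence sets, total variation, heavy tails, tolerant testing.

## 1 Introduction

This paper takes up the problem of Jang, Genovese and Wasserman (2004) in total variation. Those authors built an $L_2$ confidence ball for the projection of a density $f$ on $[0,1]$ onto $p=o(n^{1/3})$ basis functions. Their ball measures the *smoothing bias* from the data and leaves out the *tail bias*, which comes from the basis functions beyond the $p$th. We want a set $\mathcal C_n$ that is honest for $f$ itself,

$$\inf_{f\in\mathcal F}P_f(f\in\mathcal C_n)\ge1-\alpha, \tag{1}$$

and whose $L_1$ diameter is as small as the unknown $f$ allows. Such a set bounds the probabilities of all events at once.

We take $\mathcal F$ to be a ball of densities on $\mathbb R^d$ with smoothness $r$ in $L_1$. Suppose that $f$ in fact has smoothness $s\ge r$ and a bounded moment of order $a\in(0,\infty]$, where $a=\infty$ means bounded support. Put $\tau=d/a$ and

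$$\gamma_1=\frac ds+\max\{2,1+\tau\},\qquad \gamma_2=\frac d{2r}+\max\Big\{2,1+\frac\tau2\Big\},$$

$$\gamma_3=\max\Big\{4+\frac{d-2s}r,\ 2+\tau+\frac{d-s}r\Big\},\qquad \gamma=\max\{\gamma_1,\gamma_2,\gamma_3\}.$$

We show that, for $s,a\notin\{d/2,d\}$ and classes of large enough radius, the best possible diameter has the order

$$\epsilon_n=\begin{cases}n^{-1/\gamma}&\text{if }\gamma_3\le\max\{\gamma_1,\gamma_2\},\\ (n\log n)^{-1/\gamma}&\text{otherwise.}\end{cases} \tag{2}$$

A single set attains this order without knowledge of $s$ or $a$.

The exponent $\gamma_1$ is the cost of estimating $f$. The exponent $\gamma_2$ is the cost of testing one smooth density against rough alternatives. These are the two obstructions familiar from $L_2$. The exponent $\gamma_3$ arises because a smooth density with a few narrow spikes can imitate a rough density with many small ripples. It rules out all adaptation when $s<d/2$, and also when $s<d$ and $a<d$. On the other hand, heavy tails slow estimation more than they slow testing, and this can make the range of adaptation unbounded.

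## 2 Review of Earlier Work

Following Beran and Dümbgen (1998), Jang, Genovese and Wasserman (2004) obtain their radius from an unbiased estimate of quadratic risk. The limits of adaptation in $L_2$ are now well understood. For bounded densities on $[0,1]$ in Sobolev balls of known radius, the optimal diameter has the order

$$\max\{n^{-s/(2s+1)},\ n^{-2r/(4r+1)}\},$$

so adaptation is possible exactly when $s\le2r$. See Robins and van der Vaart (2006), Lerasle (2012), Bull and Nickl (2013) and, for the Gaussian model, Cai and Low (2006).

Confidence bands cannot adapt without further assumptions (Low 1997; Giné and Nickl 2010). Carpentier (2013) studied $L_q$ loss in Gaussian regression and found the regimes for $q\ge2$. Deo and Randrianarisoa (2023) showed that the weaker Wasserstein distances allow unlimited adaptation in low dimensions.

On a bounded domain an $L_2$ ball lies inside an $L_1$ ball. This gives no answer when the support is unbounded, or when smoothness is measured in $L_1$, the norm that governs the bias in total variation. For point estimation in this setting see Devroye and Györfi (1985) and Goldenshluger and Lepski (2014). For tests of a simple null see Ingster and Suslina (2003) and Balakrishnan and Wasserman (2019).

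Our proofs borrow from work on nonsmooth functionals and discrete distributions. Moment-matching priors, and unbiased estimation of a band-limited approximation to the absolute value, go back to Lepski, Nemirovski and Spokoiny (1999). Jiao, Han and Weissman (2018) found the effective sample size $n\log n$ for estimating discrete $L_1$ distances. Canonne, Jain, Kamath and Li (2022) determined the cost of tolerant testing up to a logarithm, and the two terms of $\gamma_3$ correspond to the two tolerant regimes in their result. See also Kania, Manole, Wasserman and Balakrishnan (2025). Learning signs on one sample and scoring them on another appears in Gerber, Han and Polyanskiy (2023). Diakonikolas and Kane (2016) use a pilot sample to control heavy cells.

## 3 Density Estimation in Total Variation

We observe independent $Y_1,\dots,Y_n$ with law $P$ and density $f$ on $\mathbb R^d$, where $n\ge2$. Write $\Delta_tf=f(\cdot+t)-f$, and define the classes of densities

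$$\mathcal F(s,L)=\big\{f:\|\Delta_t^{\lfloor s\rfloor+1}f\|_1\le L|t|^s\text{ for all }t\in\mathbb R^d\big\},$$

$$\mathcal F(s,L,a,M)=\big\{f\in\mathcal F(s,L):(\mathbb E|Y_1|^a)^{1/a}\le M\big\}.$$

For $a=\infty$ the last condition means $|Y_1|\le M$ almost surely. Fix $r,L>0$ and $\alpha\in(0,1)$. We first build a ball that depends on two integers $S>r$ and $k\ge1$.

**The basis.** For $j\ge0$ let $\mathcal D_j$ be the dyadic cubes of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto functions that are polynomials of degree less than $S$ on each of these cubes. It acts cube by cube, so it extends to finite measures. Put $f_j=\Pi_jf$ and $g_l=f_{l+1}-f_l$. Whitney's inequality, summed over cubes (see DeVore and Popov 1988), gives a constant $C_0=C_0(d,S)$ such that

$$\|f-f_j\|_1\le C_0L2^{-js}\qquad\text{for } f\in\mathcal F(s,L),\ s<S. \tag{3}$$

Let $\Psi$ be an orthogonal basis for the range of $\Pi_1-\Pi_0$ on the unit cube, scaled so that $\|\psi\|_\infty=1$. Let $\psi_Q$ be $\psi$ translated and dilated to the cube $Q$, with the same supremum norm. Since these spaces have fixed finite dimension, for $Q\in\mathcal D_l$,

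$$\int_Q|g_l|\asymp\sum_{\psi\in\Psi}\Big|\int\psi_Qf\Big|,\qquad \sup_Q(|f_l|+|g_l|)\le C2^{ld}P(Q). \tag{4}$$

**The samples.** Put $\nu=n/8$. Draw four independent Poisson$(\nu)$ sample sizes, and use them to cut the data into independent Poisson processes $\mathcal X_0,\dots,\mathcal X_3$ of intensity $\nu f$. We call $\mathcal X_0$ the pilot.

**The blocks.** Let $\mathcal R_i=[-2^i,2^i)^d$. Define the shells $\mathcal S_0=\mathcal R_0$ and $\mathcal S_i=\mathcal R_i\setminus\mathcal R_{i-1}$. The *depth* of $Q\in\mathcal D_l$ is the least $v\in\{0,\dots,l\}$ for which the ancestor of $Q$ in $\mathcal D_{l-v}$ contains a pilot point. It is infinite if there is no such $v$. For each $l$ and $i$, list the cubes of $\mathcal D_l$ in $\mathcal S_i$ by increasing depth, breaking ties in a fixed order. Cut the list into consecutive blocks of sizes $1,2,4,\dots$, the last possibly incomplete.

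**The statistics.** Fix a block $B$ and $\psi\in\Psi$. Give each point $Y$ of $\mathcal X_1$ or $\mathcal X_2$ in a cube $Q\in B$ an independent random sign with mean $\psi_Q(Y)$. Let $N_Q^\pm$ count the points of $\mathcal X_1$ in $Q$ with each sign, and let $N_Q=N_Q^++N_Q^-$. Let $N'_Q$ be the number of points of $\mathcal X_2$ in $Q$, and $D'_Q$ the sum of their signs.

Lemma 4.1 below supplies a constant $H_k$ and a function $u_k(N^+,N^-)$ whose mean behaves like that of the sign of $N^+-N^-$ in a sample $k$ times as large. Define

$$\widehat V=1+\sum_{Q\in B}N'_Q1\{N_Q\ge1\},\qquad \widehat A=\Big|\sum_{Q\in B}u_k(N_Q^+,N_Q^-)D'_Q\Big|+H_k\widehat V^{1/2},$$

$$\widehat\Sigma=\frac{|B|}k+\Big[\frac{|B|}k\Big(1+\sum_{Q\in B}N_Q\Big)\Big]^{1/2},\qquad \widehat T(B,\psi)=\widehat A+(\widehat A\,\widehat\Sigma)^{1/2}.$$

Let $\widehat T_{l,i}$ be the sum of $\widehat T(B,\psi)$ over $\psi\in\Psi$ and the blocks of level $l$ in shell $i$.

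**The ball.** For a point process $\mathcal X$ put

$$W_j(\mathcal X)=\sum_{Q\in\mathcal D_j}\mathcal X(Q)^{1/2},\qquad O_i(\mathcal X)=\mathcal X(\mathcal R_i^c).$$

For $\epsilon>0$ define three indices:

- $J=J(\epsilon)$ is the least $J\ge0$ with $C_0L2^{-Jr}\le\epsilon$;
- $I=I(\epsilon)$ is the least $i\ge0$ with $O_i(\mathcal X_0)\le\nu\epsilon$;
- $j=j(\epsilon)$ is the largest $j\le J$ with $W_j(\mathcal X_0)\le\nu\epsilon$, or $0$ if there is none.

Set

$$\widehat\rho(\epsilon)=\frac1\nu\Big(2+W_j(\mathcal X_1)+O_I(\mathcal X_1)+\sum_{l=j}^{J-1}\sum_{i=0}^I\widehat T_{l,i}\Big). \tag{5}$$

Say that $\epsilon$ *passes* if $\widehat\rho(\epsilon)\le4\epsilon$. Try $\epsilon=1,\frac12,\frac14,\dots$ in turn while $\epsilon\ge1/n$, and stop at the first failure. Let $\widehat\epsilon$ be the last value that passed, and put

$$\widehat J=J(\widehat\epsilon),\qquad \widehat f=\Pi_{j(\widehat\epsilon)}(\mathcal X_3/\nu).$$

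If $\epsilon=1$ fails, or if the four sample sizes add to more than $n$, put $\widehat\epsilon=\infty$, $\widehat f=0$ and $\widehat J=0$. With $C_1$ as in Theorem 3.1, let

$$\mathcal B(S,k,\alpha)=\big\{f:\|f-\widehat f\|_1\le(1+C_1\alpha^{-2})\widehat\epsilon\big\}.$$

The confidence set is

$$\mathcal C_n=\bigcap_{S>r}\ \bigcap_{k\in\{1,\lceil(\log n)/S\rceil\}}\mathcal B(S,k,2^{-S-1}\alpha). \tag{6}$$

Its construction uses only $d$, $r$, $L$ and $\alpha$.

The first theorem shows that the smoothing bias is covered with no assumption on $f$ and no limit on the number of basis functions. Smoothness is needed only for the tail bias.

**THEOREM 3.1.** *There is $C_1=C_1(d,S)$ such that, for every density $f$ and all $n$, $k$ and $\alpha$,*

$$P_f\big(\|\widehat f-f_{\widehat J}\|_1\le C_1\alpha^{-2}\widehat\epsilon\big)\ge1-\alpha.$$

*Consequently $\mathcal C_n$ satisfies (1) with $\mathcal F=\mathcal F(r,L)$ for every $n$.*

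The next two theorems give the optimal size. Diameters are taken in $L_1$, and $\epsilon_n$ is defined by (2).

**THEOREM 3.2.** *Let $s\ge r$, $0<a\le\infty$ and $L',M>0$, with $s,a\notin\{d/2,d\}$. For every $\delta>0$ there is $C<\infty$ such that*

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F(s,L',a,M)}P_f(\operatorname{diam}\mathcal C_n>C\epsilon_n)\le\delta.$$

*For the excluded values of $s$ and $a$, the same holds with $n^{-1/\gamma}(\log n)^6$ in place of $\epsilon_n$.*

**THEOREM 3.3.** *Let $s\ge r$, $0<a\le\infty$ and $\alpha<1/2$. Let $L$, $L'$ and $M$ exceed a constant depending only on $d,r,s,a$. Let $\mathcal C_n'$ be any confidence sets, possibly randomized, with*

$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F(r,L,a,M)}P_f(f\in\mathcal C_n')\ge1-\alpha.$$

*Then for every $\delta>0$ there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F(s,L',a,M)\cap\mathcal F(r,L)}P_f(\operatorname{diam}\mathcal C_n'\ge c\epsilon_n)\ge1-2\alpha-\delta.$$

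The sets in Theorem 3.3 may use $s$, $a$, $L'$ and $M$, so this knowledge does not improve the rate.

The minimax rate for estimation over $\mathcal F(s,L',a,M)$ is $n^{-1/\gamma_1}$, up to logarithms when $a=d$; see the end of Section 4. We say that *adaptation to $s$ is possible* if an honest set attains this rate over that class, in the sense of Theorem 3.2.

**COROLLARY 3.1.** *Let $s>r$ and $s,a\notin\{d/2,d\}$, with $\alpha$ and the radii as in Theorem 3.3. Adaptation to $s$ is possible exactly in the following cases, and $\mathcal C_n$ achieves it in all of them.*

1. *$a=\infty$ and $d/2<s\le2r$.*
2. *$d<a<\infty$, $\ d/2<s\le2r$, and $\dfrac da\le\dfrac ds-\dfrac{d-s}r$.*
3. *$a<d$, $\ s>d$, and $\dfrac1{2r}\le\dfrac1s+\min\Big\{\dfrac1a-\dfrac1d,\ \dfrac1{2a}\Big\}$.*

## 4 Proof of the Theorems

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $k$, $\epsilon$ or $f$. The four sample sizes add to more than $n$ with probability at most $e^{-cn}$, and the ball is then the whole space. We may therefore work with exact Poisson processes. The argument has four steps.

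Step 1. Bound the coefficients in one block by $\widehat T(B,\psi)$, for every density.

Step 2. Combine the blocks without a union bound, which gives coverage.

Step 3. Show that ordering by depth makes the variances small when $f$ is smooth, and sum the resulting bounds.

Step 4. Construct one pair of priors for each of $\gamma_1$, $\gamma_2$ and $\gamma_3$.

Step 1 rests on the following lemma, which is proved in the Appendix.

LEMMA 4.1. *There are absolute constants $c,C>0$ and functions $u_k$ on pairs of nonnegative integers with the following property. Let $N^\pm$ be independent Poisson variables with means $(\lambda\pm\mu)/2$. Let $D'$ be an independent copy of $N^+-N^-$, and let $X=u_k(N^+,N^-)D'$. Then, with $H_k=e^{Ck}$,*

$$c\min\Big\{|\mu|,\frac{k\mu^2}{\sqrt{1+k\lambda}}\Big\}\le\mathbb EX\le|\mu|,\qquad \operatorname{Var}X\le H_k^2\min\{\lambda,\lambda^2\}.$$

Say that a positive random variable $\widehat t$ *dominates* a number $t\ge0$ with constant $K$ if $\mathbb E(t/\widehat t)\le K$.

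LEMMA 4.2. *Suppose that finitely many variables $\widehat t_i$ dominate $t_i$ with constant $K$. Whatever their dependence, $\sum\widehat t_i$ dominates $\sum t_i$ and $(\widehat t_1\widehat t_2)^{1/2}$ dominates $(t_1t_2)^{1/2}$, both with constant $K$. Also, if $Z\ge0$ and $\operatorname{Var}Z\le2\mathbb EZ$, then $1+Z$ dominates $\mathbb EZ$ with constant $10$.*

PROOF. For the sum we may drop the terms with $t_i=0$. With $w_i=t_i/\sum t_j$, Jensen's inequality gives

$$\frac{\sum t_i}{\sum\widehat t_i}=\Big(\sum w_i\frac{\widehat t_i}{t_i}\Big)^{-1}\le\sum w_i\frac{t_i}{\widehat t_i}.$$

The second claim is the Cauchy–Schwarz inequality. For the third, put $t=\mathbb EZ$. Then $\mathbb E[t/(1+Z)]\le2+tP(Z<t/2)\le10$ by Chebyshev's inequality. □

Condition on the pilot and fix $B$ and $\psi$. The counts $N_Q^\pm$ are independent Poisson variables with means $(\lambda_Q\pm\mu_Q)/2$, where $\lambda_Q=\nu P(Q)$ and $\mu_Q=\nu\int\psi_Qf$. Write

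$$X_Q=u_k(N_Q^+,N_Q^-)D'_Q,\qquad A=\sum_{Q\in B}\mathbb EX_Q,\qquad V=\sum_{Q\in B}\min\{\lambda_Q,\lambda_Q^2\}.$$

LEMMA 4.3. *Given the pilot, $\widehat T(B,\psi)$ dominates $\sum_{Q\in B}|\mu_Q|$ with an absolute constant. Moreover,*

$$\mathbb E(\widehat A\mid\mathcal X_0)\le\sum_{Q\in B}|\mu_Q|+2H_k(1+V)^{1/2}. \tag{7}$$

PROOF. The variable $N'_Q1\{N_Q\ge1\}$ has mean $\lambda_Q(1-e^{-\lambda_Q})$, and its variance is $1+\lambda_Qe^{-\lambda_Q}$ times its mean. Hence $\widehat V-1$ has mean in $[V/2,V]$, and $\mathbb E(V/\widehat V)\le20$ by Lemma 4.2. The $X_Q$ are independent, so $\operatorname{Var}\sum X_Q\le H_k^2V$. Together with $0\le\mathbb EX_Q\le|\mu_Q|$, this gives (7).

If $A>0$, the Cauchy–Schwarz and Chebyshev inequalities give

$$\mathbb E\frac A{\widehat A}\le2+\frac A{H_k}P\Big(\sum X_Q<\frac A2\Big)^{1/2}\big(\mathbb E\widehat V^{-1}\big)^{1/2}\le2+2\sqrt{20}.$$

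So $\widehat A$ dominates $A$. By Lemma 4.2, $\widehat\Sigma$ dominates

$$\Sigma=\frac{|B|}k+\Big(\frac{|B|}k\sum_{Q\in B}\lambda_Q\Big)^{1/2}\ \ge\ \sum_{Q\in B}\frac{\sqrt{1+k\lambda_Q}}k.$$

The lower bound in Lemma 4.1 says that

$$|\mu_Q|\le C\,\mathbb EX_Q+C\Big(\mathbb EX_Q\cdot\frac{\sqrt{1+k\lambda_Q}}k\Big)^{1/2}.$$

Summing over $Q$ gives $\sum|\mu_Q|\le C[A+(A\Sigma)^{1/2}]$. Apply Lemma 4.2 once more. □

PROOF OF THEOREM 3.1. If $N$ is Poisson$(\lambda)$, Hölder's inequality gives

$$\mathbb E\sqrt N\ge\frac{(\mathbb EN)^{3/2}}{(\mathbb EN^2)^{1/2}}=\frac\lambda{\sqrt{1+\lambda}},\qquad\text{so}\qquad\operatorname{Var}\sqrt N\le\frac\lambda{1+\lambda}.$$

Therefore $\operatorname{Var}W_j\le\min\{\nu,\mathbb EW_j\}$. Likewise $\operatorname{Var}O_i=\mathbb EO_i\le\nu$. Expanding $\Pi_j$ on each cube in a bounded orthogonal basis of polynomials, we also get

$$\mathbb E\|\Pi_j(\mathcal X_3/\nu)-f_j\|_1\le\frac C\nu\sum_{Q\in\mathcal D_j}\min\{\lambda_Q,\lambda_Q^{1/2}\}\le\frac C\nu\,\mathbb EW_j. \tag{8}$$

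Condition on the pilot, which fixes the blocks and the indices $j,J,I$ for every $\epsilon$. Let $\rho(\epsilon)$ be the conditional mean of $\|\Pi_j(\mathcal X_3/\nu)-f_J\|_1$. We bound $f_J-f_j$ by the second part of (4) outside $\mathcal R_I$, and by the first part inside. With (8), this gives

$$\nu\rho(\epsilon)\le C\Big(\mathbb EW_j+\mathbb EO_I+\sum_{l=j}^{J-1}\ \sum_{\psi\in\Psi}\ \sum_{Q\in\mathcal D_l,\,Q\subset\mathcal R_I}\nu\Big|\int\psi_Qf\Big|\Big).$$

By Lemmas 4.2 and 4.3, $\widehat\rho(\epsilon)$ dominates $\rho(\epsilon)$ with a constant $K=K(d,S)$.

Call a trial value $\epsilon$ *bad* if $\rho(\epsilon)>8K\epsilon/\alpha$. If there are bad values, the largest of them is determined by the pilot. By Markov's inequality it passes with probability at most $\alpha/2$. If it fails, the procedure stops there or earlier. Hence, with probability at least $1-\alpha/2$, either $\widehat\epsilon=\infty$ or $\rho(\widehat\epsilon)\le8K\widehat\epsilon/\alpha$.

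The process $\mathcal X_3$ is independent of everything used to choose $\widehat\epsilon$. A second use of Markov's inequality proves the first claim with $C_1=16K$.

If $f\in\mathcal F(r,L)$, then $\|f-f_{\widehat J}\|_1\le\widehat\epsilon$ by (3). The error probabilities of the balls in (6) add to at most $\alpha$. □

We turn to Step 3. Let $f\in\mathcal F(s,L',a,M)$ with $s,a\notin\{d/2,d\}$, and let $n$ be large. It is enough to bound $\widehat\epsilon$ for one of the balls in (6).

If $\gamma_3\le\max\{\gamma_1,\gamma_2\}$, take any $S>s$ and $k=1$. Otherwise take $k=\lceil(\log n)/S\rceil$, with $S>s$ so large that $H_k^2=O(n^\beta)$ for some $\beta<1-\gamma_2/\gamma$. In both cases

$$\nu\epsilon_n^{\gamma_1}\ge c,\qquad \nu\epsilon_n^{\gamma_2}\ge cH_k^2,\qquad \nu k\epsilon_n^\gamma\ge c. \tag{9}$$

For $a<\infty$ put $m_i=2^{-ia}$. For $a=\infty$, only boundedly many shells meet $\{|x|\le M\}$; put $m_i=1$ for these and ignore the rest. Then $P(\mathcal S_i)\le Cm_i$, and $\mathcal S_i$ contains at most $Cm_i^{-\tau}2^{ld}$ cubes of level $l$. Choose $w_i=C\nu m_i$ with $w_i\ge2\nu P(\mathcal S_i)$.

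There is $c_1>0$ such that, for all $\epsilon\le1$, the least $i$ with $P(\mathcal R_i^c)\le\epsilon/2$ has $m_i\ge c_1\epsilon$. Call shell $i$ *relevant* if $m_i\ge c_1\epsilon_n$.

Let $j^*$ be the least $j$ with $2^{-js}\le\epsilon_n$. We bound $\mathbb EW_{j^*}$ by the expected number of points on shells with $m_i<\epsilon_n$, and by the Cauchy–Schwarz inequality on the others. Since $\tau\ne1$,

$$\frac{\mathbb EW_{j^*}}\nu\le C\epsilon_n+C\sum_{m_i\ge\epsilon_n}\Big(\frac{m_i^{1-\tau}\epsilon_n^{-d/s}}\nu\Big)^{1/2}\le C\epsilon_n\big[1+(\nu\epsilon_n^{\gamma_1})^{-1/2}\big]\le C\epsilon_n. \tag{10}$$

Let $G$ be the event that the pilot satisfies two conditions:

- each relevant shell contains at most $w_i$ points;
- $O_i$ for relevant $i$, and $W_j$ for $j\le\max\{j^*,J(1/n)\}$, are within $\nu\epsilon_n$ of their means.

Let $G'$ be the same event for $\mathcal X_1$. There are $O(\log n)$ inequalities here, and each fails with probability $O(1/(\nu\epsilon_n^2))$ by Chebyshev's inequality. Since $\gamma>2$, we have $P(G\cap G')\to1$ uniformly in $f$.

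LEMMA 4.4. *Consider level $l$ in a relevant shell $i$. Let $V_t$ be the value of $V$ for the block that starts at position $2^t$ of the list. Then*

$$\mathbb E(V_t1_G)\le C\big(\min\{w_i,\,w_i^22^{-t}\}+\nu2^{-ls}\big).$$

PROOF. Always $V_t\le w_i$, so assume $2^t>w_i$. Let $v\ge0$ be the largest integer with $w_i2^{vd}<2^t$. Since $2^t\le Cm_i^{-\tau}2^{ld}$, the first part of (9) gives

$$2^{(v-l)d}\le\frac{Cm_i^{-1-\tau}}\nu\le C\epsilon_n^{d/s}.$$

Thus $v\le l$ and $2^{-(l-v)s}\le C\epsilon_n\le Cm_i$.

On $G$, fewer than $2^t$ cubes of the list have depth at most $v$. So every cube of the block has an ancestor $R\in\mathcal D_{l-v}$ with no pilot point. Hence

$$\mathbb E(V_t1_G)\le\sum_{R\in\mathcal D_{l-v},\,R\subset\mathcal S_i}e^{-\nu P(R)}\,\nu^2\sum_{Q\in\mathcal D_l,\,Q\subset R}P(Q)^2.$$

Now $P(Q)=\int_Qf_l$. By the Cauchy–Schwarz inequality, orthogonality on $R$, and (4),

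$$\begin{aligned}\sum_{Q\subset R}P(Q)^2&\le2^{-ld}\Big(\int_Rf_{l-v}^2+\sum_{u=l-v}^{l-1}\int_Rg_u^2\Big)\\ &\le CP(R)\Big(2^{-vd}P(R)+\sum_{u=l-v}^{l-1}2^{(u-l)d}\int_R|g_u|\Big).\end{aligned}$$

Use $xe^{-x}\le1$ and the bound $\|g_u\|_1\le C2^{-us}$ from (3). Since $s\ne d$, the sum over $u$ is bounded by a multiple of its end terms. We obtain

$$\mathbb E(V_t1_G)\le C\nu\big(2^{-vd}m_i+2^{-vd}2^{-(l-v)s}+2^{-ls}\big)\le C\big(2^{-vd}w_i+\nu2^{-ls}\big).$$

Finally, $2^{-vd}\le2^dw_i2^{-t}$ by the choice of $v$. □

PROOF OF THEOREM 3.2. Fix a large $x$ and a trial value $\epsilon\ge x\epsilon_n$. The statistic $W_j$ is nondecreasing in $j$. So on $G$, (10) implies that $j(\epsilon)\ge\min\{j^*,J(\epsilon)\}$ and $W_{j(\epsilon)}(\mathcal X_0)\le\nu\epsilon$. Also $m_{I(\epsilon)}\ge c_1\epsilon$. On $G\cap G'$ it follows that

$$\widehat\rho(\epsilon)\le3\epsilon+Z(\epsilon),\qquad Z(\epsilon)=\frac1\nu\sum_{j^*\le l<J(\epsilon)}\ \sum_{m_i\ge c_1\epsilon}\widehat T_{l,i}.$$

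We claim that

$$\mathbb E[Z(\epsilon)1_G]\le C(\epsilon\,\epsilon_n)^{1/2}. \tag{11}$$

There are $O(\log^3n)$ blocks in the sum. By (7), (4) and (3), the terms $\widehat A$ contribute at most

$$C\sum_{l\ge j^*}2^{-ls}+CH_k\nu^{-1/2}\log^3n\le C\epsilon_n.$$

The last step uses (9) and $\gamma_2>2$.

For the terms $(\widehat A\widehat\Sigma)^{1/2}$, fix $l$ and $i$. Write $h=2^{-l}$, $m=m_i$, $w=w_i$ and $b=\nu h^s$. For the block that starts at position $2^t$, we combine (7), Lemma 4.4 and the inequality $H_k\sqrt b\le b+H_k^2$ to get

$$\mathbb E(\widehat A1_G)\le C\big(b+H_k^2+H_k\min\{w^{1/2},w2^{-t/2}\}\big).$$

Also $\mathbb E\widehat\Sigma\le C[2^t/k+(2^tw/k)^{1/2}]$. Since $w\ge1$, the Cauchy–Schwarz inequality yields

$$\mathbb E\big[(\widehat A\widehat\Sigma)^{1/2}1_G\big]\le C\Big[\Big(\frac{b2^t}k\Big)^{1/2}+\Big(\frac{b^2w2^t}k\Big)^{1/4}+H_kw^{1/2}2^{t/4}+H_k2^{t/2}\Big].$$

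Sum over $2^t\le Cm^{-\tau}h^{-d}$ and divide by $\nu$. The result is at most $C(t_1+t_2+t_3+t_4)$, where

$$t_1=\Big(\frac{h^{s-d}m^{-\tau}}{\nu k}\Big)^{1/2},\qquad t_2=\Big(\frac{h^{2s-d}m^{1-\tau}}{\nu k}\Big)^{1/4},$$

$$t_3=H_k\Big(\frac{h^{-d/2}m^{1-\tau/2}}\nu\Big)^{1/2},\qquad t_4=H_k\frac{h^{-d/2}m^{-\tau/2}}\nu.$$

These must be summed over geometric sequences $c\epsilon^{1/r}\le h\le\epsilon^{1/s}$ and $c_1\epsilon\le m\le1$. Because $s,a\notin\{d/2,d\}$, every exponent of $h$ is nonzero, and so is every exponent of $m$ when $a<\infty$. When $a=\infty$ the number of shells is bounded. Each sum is therefore at most a constant times the largest value of its summand at the corners $h\in\{\epsilon^{1/r},\epsilon^{1/s}\}$, $m\in\{\epsilon,1\}$.

The term $t_1$ is largest at $m=\epsilon$. There it equals $\epsilon(\nu k\epsilon^\beta)^{-1/2}$, where $\beta$ is $2+\tau+(d-s)/r$ or $1+\tau+d/s$. At the four corners, $t_2=\epsilon(\nu k\epsilon^\beta)^{-1/4}$, where $\beta$ is one of

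$$4+\frac{d-2s}r,\qquad 2+\frac ds,\qquad 3+\tau+\frac{d-2s}r,\qquad 1+\tau+\frac ds.$$

All these exponents are at most $\gamma$; for the third in the display, use $s\ge r$. In the same way, at every corner,

$$t_3\le H_k\epsilon(\nu\epsilon^{\gamma_2})^{-1/2},\qquad t_4\le H_k\epsilon(\nu\epsilon^{\gamma_2})^{-1}.$$

By (9) and $\gamma\ge\gamma_2>2$, each of the four bounds is at most $C\epsilon(\epsilon_n/\epsilon)^{1/2}$. This proves (11).

By Markov's inequality, the probability that $G\cap G'$ holds and $\epsilon$ fails is at most $C(\epsilon_n/\epsilon)^{1/2}$. Summing over the dyadic values $\epsilon\ge x\epsilon_n$ gives

$$P(\widehat\epsilon>2x\epsilon_n)\le Cx^{-1/2}+o(1),$$

which proves the first claim.

If $s$ or $a$ lies in $\{d/2,d\}$, repeat the argument with $k=1$ and with $\epsilon_n$ replaced by $n^{-1/\gamma}(\log n)^6$. Bound each sum over $u$, $l$ or $i$ by $C\log n$ times its largest term. This costs a factor of at most $C\log^3n$ in the four sums above, and $C\log n$ in the sum in (10). Both are absorbed, because now $(\nu\epsilon^\gamma)^{-1/4}\le C(\log n)^{-3}(\epsilon_n/\epsilon)^{1/2}$ for $\epsilon\ge\epsilon_n$. □

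For Step 4 we need priors that share many moments but have very different first absolute moments.

LEMMA 4.5. *Let $K\ge1$ be an integer. Take either $\mathcal I=[-\eta,b]$ and $\kappa=K^2$, or $\mathcal I=[-b,b]$ and $\kappa=K$. Suppose that $b\ge8\kappa\eta>0$. There are probability measures on $\mathcal I$ with the same first $K$ moments, of the form*

$$\pi=\sigma+\theta\delta_0,\qquad \pi'=\tfrac14(\delta_\eta+\delta_{-\eta})+\sigma'+\theta'\delta_0,$$

*where $\theta,\theta'\ge0$, and the nonnegative measures $\sigma,\sigma'$ have first absolute moments at most $2\kappa\eta^2/b$.*

PROOF. Let $q$ be a polynomial of degree less than $K$. The inequality of A. Markov in the first case, and that of Bernstein in the second, gives $|q'|\le(2\kappa/b)\sup_{\mathcal I}|q|$ on $[-\eta,\eta]$. Put $\mathcal I'=\mathcal I\setminus(-\eta,\eta)$. Since $4\kappa\eta/b\le1/2$, it follows that $\sup_{\mathcal I}|q|\le2\sup_{\mathcal I'}|q|$. Hence

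$$\Big|\frac\eta4\big(q(\eta)-q(-\eta)\big)\Big|\le\frac{2\kappa\eta^2}b\sup_{\mathcal I'}|q|.$$

By the Hahn–Banach theorem, this linear functional of $q$ is represented by a signed measure $\mu$ on $\mathcal I'$ of total variation at most $2\kappa\eta^2/b$. Let $\sigma$ and $\sigma'$ be the positive and negative parts of $\mu(dx)/x$. Their masses are at most $1/4$, so $\theta$ and $\theta'$ can be chosen to give probability measures. By construction $\int xq(x)\,d(\pi'-\pi)=0$ for every such $q$. □

PROOF OF THEOREM 3.3. Fix a smooth density $f^\circ$ supported in $[-2,2]^d$ and equal to a constant $c_0>0$ on $[0,1]^d$. Fix a nonzero $\omega\in C_c^\infty((0,1)^d)$ with $0\le\omega\le1$.

Let $\epsilon$ be a small constant multiple of $\epsilon_n$. We shall choose $m\in\{1,\epsilon\}$, and $h$ with $h^s\le\epsilon\le h^r$. Put $R=m^{-1/a}$ and $\eta=\epsilon/m$. Place $p=\lfloor R/h\rfloor^d$ disjoint cells of side $h$ in $[0,R]^d$, with lower corners $x_1,\dots,x_p$. For $\xi\in[-1,\infty)^p$ define

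$$F_\xi(x)=f^\circ\big(x+(2,\dots,2)\big)+\frac m{R^d}\Big[f^\circ\Big(\frac xR\Big)+c_0\sum_{i=1}^p\xi_i\,\omega\Big(\frac{x-x_i}h\Big)\Big].$$

Then $F_\xi\ge0$ and $Z_\xi=\int F_\xi\ge1$. Put $f_\xi=F_\xi/Z_\xi$ and $\|\xi\|=(m/p)\sum|\xi_i|$.

For $u\in\{r,s\}$,

$$\|\Delta_t^{\lfloor u\rfloor+1}f_\xi\|_1\le C|t|^u+C\|\xi\|\min\{1,|t|/h\}^{\lfloor u\rfloor+1}\le C(1+\|\xi\|h^{-u})|t|^u.$$

So $f_\xi\in\mathcal F(u,C)$ when $\|\xi\|\le2h^u$. By the choice of $R$, the moment condition holds with a fixed $M$ when $\|\xi\|\le2\epsilon$.

Outside the cells, $F_\xi$ does not depend on $\xi$ and has mass at least one. Hence $|Z_\xi^{-1}-Z_{\xi'}^{-1}|\le\|f_\xi-f_{\xi'}\|_1$. When $\|\xi\|,\|\xi'\|\le2\epsilon$, it follows that

$$\|f_\xi-f_{\xi'}\|_1\ge c\|F_\xi-F_{\xi'}\|_1\ge c\|\xi-\xi'\|.$$

We shall construct random vectors $\xi,\xi'$ and processes $\mathcal X,\mathcal X'$ on one probability space. Given $\xi$, the process $\mathcal X$ is Poisson with intensity $2nF_\xi$, and likewise for $\mathcal X'$ given $\xi'$. With probability at least $1-2\delta-o(1)$ they will satisfy

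$$\mathcal X=\mathcal X',\qquad\|\xi\|\le h^s,\qquad\|\xi'\|\le2\epsilon,\qquad\|\xi-\xi'\|\ge c\epsilon. \tag{12}$$

This suffices. With probability $1-o(1)$ the process $\mathcal X$ has at least $n$ points, and $n$ of them chosen at random form a sample from $f_\xi$. The same holds for $\mathcal X'$ and $f_{\xi'}$. Apply $\mathcal C_n'$ to both samples with the same auxiliary randomness. With probability at least $1-2\alpha-2\delta-o(1)$, (12) holds and the common set contains both $f_\xi$ and $f_{\xi'}$. Its diameter is then at least $c\epsilon$, while $f_\xi\in\mathcal F(s,L',a,M)\cap\mathcal F(r,L)$. Averaging over $\xi$ proves the theorem, since $\delta$ is arbitrary.

On cell $i$, rescaled to the unit cube, the intensity is $\lambda(1+\xi_i\omega)$. Here

$$\lambda\asymp nm^{1+\tau}h^d,\qquad p\asymp m^{-\tau}h^{-d}\to\infty.$$

*Case 1: $\gamma=\gamma_1$.* Take $h=\epsilon^{1/s}$. For one of the two choices of $m$, we have $\lambda\eta^2\asymp n\epsilon^{\gamma_1}\le C$. Let the $\xi_i$ be independent and uniform on $\{\pm\eta\}$. Let $\mathcal X'=\mathcal X$, and let $\xi'$ be a fresh draw from the posterior law of $\xi$ given $\mathcal X$.

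The pairs $(\xi_i,\xi_i')$ are independent. If $q_\pm$ are the two likelihoods on one cell, then

$$P(\xi_i\ne\xi_i')=\int\frac{q_+q_-}{q_++q_-}\ge\frac12\Big(\int\sqrt{q_+q_-}\Big)^2\ge\frac12e^{-2\lambda\eta^2}\ge c.$$

The law of large numbers gives (12).

*Case 2: $\gamma=\gamma_2$.* Take $h=\epsilon^{1/r}$. For one of the two choices of $m$, we have $p\lambda^2\eta^4\asymp(n\epsilon^{\gamma_2})^2$. Let $\xi=0$, and let the $\xi_i'$ be independent and uniform on $\{\pm\eta\}$. The $\chi^2$ divergence of the law of $\mathcal X'$ from that of $\mathcal X$ is

$$\cosh\big(\lambda\eta^2\|\omega\|_2^2\big)^p-1\le\exp(p\lambda^2\eta^4)-1.$$

This is at most $\delta^2$ if $\epsilon/\epsilon_n$ is small. A maximal coupling gives (12).

*Case 3: $\gamma_3>\max\{\gamma_1,\gamma_2\}$.* Take $h=\epsilon^{1/r}$ and $K=\lceil\log n\rceil$. Apply Lemma 4.5 with

$$b=\frac{16\kappa\epsilon^2}{\delta mh^s}\ge8\kappa\eta,$$

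in one of two ways.

- If $\gamma=2+\tau+(d-s)/r$, take $m=\epsilon$ and $\mathcal I=[-\eta,b]=[-1,b]$. Then $\lambda b\asymp K^2n\epsilon^\gamma$.
- Otherwise the first term of $\gamma_3$ is strictly the larger, which forces $s<2r$. Take $m=1$ and $\mathcal I=[-b,b]$. Then $b\asymp K\epsilon^{2-s/r}\to0$ and $\lambda b^2\asymp K^2n\epsilon^\gamma$.

In both cases $\mathcal I\subset[-1,\infty)$, and $\lambda\min\{b,b^2\}\le\beta K$. The constant $\beta$ can be made as small as we wish by reducing $\epsilon/\epsilon_n$.

Draw the $\xi_i$ independently from $\pi$, and the $\xi_i'$ independently from $\pi'$. Both $\|\xi\|$ and the part of $\|\xi'\|$ that comes from $\sigma'$ have mean at most $\delta h^s/8$. About half the coordinates of $\xi'$ come from the atoms at $\pm\eta$. Hence, under any coupling, with probability at least $1-2\delta-o(1)$,

$$\|\xi\|\le h^s/8\le\epsilon/8,\qquad \epsilon/4\le\|\xi'\|\le2\epsilon.$$

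It remains to couple the processes. On one cell, let $\Lambda_y$ be the likelihood ratio of intensity $\lambda(1+y\omega)$ to intensity $\lambda(1+b\omega)$. Under the latter,

$$\mathbb E(\Lambda_y\Lambda_{y'})=e^{z(y-b)(y'-b)},\qquad z=\lambda\int\frac{\omega^2}{1+b\omega}\le\lambda\min\{1,1/b\}.$$

The first $K$ moments of the priors agree, and $|y-b|\le2b$ on $\mathcal I$. So for small $\beta$,

$$\begin{aligned}\mathbb E\Big(\int\Lambda_y\,d(\pi'-\pi)\Big)^2&=\sum_{l>K}\frac{z^l}{l!}\Big(\int(y-b)^l\,d(\pi'-\pi)\Big)^2\\ &\le4\sum_{l>K}\frac{(4\beta K)^l}{l!}\le8(4e\beta)^K.\end{aligned}$$

The laws of $\mathcal X$ and $\mathcal X'$ therefore differ in total variation by at most $Cp(4e\beta)^{K/2}$. Since $p$ is bounded by a fixed power of $n$, this tends to zero when $\beta$ is small. A maximal coupling gives (12). □

These arguments also give the estimation rate quoted in Section 3. Take $r=s$, so that $\epsilon_n=n^{-1/\gamma_1}$. By (3), (8) and (10), the estimator $\Pi_{j^*}(\mathcal X_3/\nu)$ attains this rate, with at most a logarithmic loss when $a=d$. In Case 1, no estimator can be close to both posterior draws, so the rate cannot be improved.

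PROOF OF COROLLARY 3.1. By Theorems 3.1–3.3, adaptation is possible exactly when $\max\{\gamma_2,\gamma_3\}\le\gamma_1$. We use the identities

$$4+\frac{d-2s}r=2+\frac ds+(d-2s)\Big(\frac1r-\frac1s\Big),$$

$$2+\tau+\frac{d-s}r=1+\tau+\frac ds+(d-s)\Big(\frac1r-\frac1s\Big).$$

If $a>d$, then $\gamma_1=2+d/s$, and $\gamma_2\le\gamma_1$ means $s\le2r$. By the first identity, the first term of $\gamma_3$ is at most $\gamma_1$ exactly when $s\ge d/2$. The second term gives the remaining condition in part 2. When $a=\infty$, that condition follows from $d/2<s\le2r$.

If $a<d$, then $\gamma_1=1+\tau+d/s$. The identities show that $\gamma_3\le\gamma_1$ exactly when $s\ge d$. The inequality $\gamma_2\le\gamma_1$ is the last condition in part 3. □

## 5 Examples

Table 1 evaluates (2) in several cases.

| $d$ | $a$ | $r$ | $s$ | Estimation rate | Optimal diameter | Adaptation |
|---|---|---|---|---|---|---|
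| 1 | $\infty$ | 1 | 2 | $n^{-2/5}$ | $n^{-2/5}$ | yes |
| 1 | $\infty$ | 1/4 | 1/3 | $n^{-1/5}$ | $(n\log n)^{-3/16}$ | no |
| 3 | $\infty$ | 1 | 2 | $n^{-2/7}$ | $n^{-2/7}$ | yes |
| 5 | $\infty$ | 1 | 2 | $n^{-2/9}$ | $(n\log n)^{-1/5}$ | no |
| 3 | 2 | 1 | 2 | $n^{-1/4}$ | $(n\log n)^{-2/9}$ | no |
| 3 | $\infty$ | 3 | 30 | $n^{-10/21}$ | $n^{-2/5}$ | no |
| 3 | 2 | 3 | 30 | $n^{-5/13}$ | $n^{-5/13}$ | yes |

Table 1: Rates for estimation and for honest confidence sets in total variation.

In the first five rows $s\le2r$, so the $L_2$ rule would predict adaptation in each. Rows three to five show that adaptation from one derivative to two can be lost by raising the dimension. It can also be lost by replacing bounded support with a bound on the second moment.

The last two rows show the opposite effect. For $d=r=3$ and $a=2$, the condition in part 3 of the corollary reads $1/6\le1/s+1/6$, so $\mathcal C_n$ adapts to every $s>3$. Heavy tails do not make the set smaller. They slow estimation to the point where checking smoothness adds nothing to the order of the diameter.

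The values of $s$ to which one can adapt need not form an interval. With bounded support and $d/4<r<d/2$, the estimation rate is attained at $s=r$ and for $d/2<s\le2r$, but not for $r<s<d/2$.

## 6 Discussion

Away from the values $s,a\in\{d/2,d\}$, formula (2) gives the exact order of the smallest honest confidence sets in total variation over these classes. The two smoothness thresholds have a simple meaning. Densities with smoothness $s$ in $L_1$ are square integrable when $s>d/2$ and bounded when $s>d$. Adaptation is impossible below the first threshold when $a>d$, and below the second when $a<d$.

At the critical values we have found the power of $n$ but not the power of the logarithm. We have also not treated smoothness measured in other norms on unbounded domains.

The coverage holds for every sample size, but it is conservative and the constants have not been optimized. A version with sharp constants would be needed for use at moderate sample sizes.

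## Appendix: A Sharpened Sign for Poisson Counts

We prove Lemma 4.1. The idea is to turn each Poisson count into the modulus of a Gaussian vector, and then to remove most of the Gaussian noise by deconvolution. Identify $\mathbb R^2$ with $\mathbb C$, and assume by symmetry that $\mu\ge0$. Put $\lambda_\pm=(\lambda\pm\mu)/2$.

**Construction.** Take a radial Schwartz probability density $\chi$ on $\mathbb R^4$ that is positive on the closed ball of radius $4$ and has a compactly supported Fourier transform. A suitably dilated and normalized square of the Fourier transform of a nonnegative radial bump function will do. Its marginal on $\mathbb R^2$ is

$$\varphi(z)=2\pi\int_{|z|}^\infty t\chi(t)\,dt.$$

Thus $\varphi$ is radially nonincreasing and bounded below on $\{|z|\le3\}$. Its Fourier transform $\widehat\varphi$ is smooth with compact support. Moreover,

$$\varphi(z)-\varphi(z')\ge c\min\{1,|z'|^2-|z|^2\}\qquad\text{if }|z|\le3,\ |z'|\ge|z|. \tag{13}$$

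Let $\zeta_k$ be the function with Fourier transform $\widehat\varphi(v/\sqrt k)e^{|v|^2/4}$. This transform is supported in $\{|v|\le C\sqrt k\}$, and its derivatives of order up to four are bounded by $e^{Ck}$. So $\zeta_k$ is real and radial, with $\int\zeta_k=1$ and

$$\int(1+|z|)\,|\zeta_k(z)|\,dz\le e^{Ck}. \tag{14}$$

Define

$$U(z_1,z_2)=\iint\operatorname{sign}\big(|z_1+v_1|-|z_2+v_2|\big)\,\zeta_k(v_1)\zeta_k(v_2)\,dv_1\,dv_2.$$

This function depends only on $|z_1|$ and $|z_2|$, is antisymmetric, and is bounded by $e^{Ck}$. Set

$$u_k(i,i')=\mathbb E\,U\big(\Gamma_{i+1}^{1/2},(\Gamma'_{i'+1})^{1/2}\big),$$

where $\Gamma_{i+1}$ and $\Gamma'_{i'+1}$ are independent gamma variables with unit scale and the indicated shapes. Then $u_k$ is antisymmetric, $u_k(0,0)=0$ and $|u_k|\le e^{Ck}$. Write $u=u_k(N^+,N^-)$.

**The mean.** Let $G_1,G_2$ be independent with density $\pi^{-1}e^{-|z|^2}$. The noncentral $\chi^2$ law is a Poisson mixture of central ones. In our notation, $\Gamma_{N^++1}$ has the law of $|\sqrt{\lambda_+}+G_1|^2$, and likewise for $N^-$. The convolution of $\zeta_k$ with the density of $G_1$ is the density of $Z/\sqrt k$, where $Z$ has density $\varphi$. Therefore, with $x=\sqrt{k\lambda_+}$ and $y=\sqrt{k\lambda_-}$,

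$$\mathbb Eu=\mathbb E\operatorname{sign}\big(|x+Z_1|-|y+Z_2|\big),$$

where $Z_1,Z_2$ are independent copies of $Z$. In particular $\mathbb EX=\mu\,\mathbb Eu\le\mu$.

Put $q_R(t)=P(|t+Z_1|\le R)$ for fixed $R$. The last display vanishes when $x=y$, so

$$\mathbb Eu=-2\,\mathbb E\int_y^xq_R'(t)\,dt,\qquad\text{with }R=|y+Z_2|.$$

By the divergence theorem and the reflection $z\mapsto-z$,

$$-q_R'(t)=\int_{-\pi/2}^{\pi/2}\big[\varphi(Re^{i\vartheta}-t)-\varphi(Re^{i\vartheta}+t)\big]R\cos\vartheta\,d\vartheta.$$

The integrand is nonnegative for $t\ge0$.

With probability at least $c$ we have $|Z_2-3/2|\le1/2$, and then $y+1\le R\le y+2$. For such $R$, for $y\le t\le y+1$, and for $|\vartheta|\le1/(2R)$,

$$|Re^{i\vartheta}-t|\le3,\qquad |Re^{i\vartheta}+t|^2-|Re^{i\vartheta}-t|^2=4tR\cos\vartheta\ge t.$$

So (13) gives $-q_R'(t)\ge c\min\{1,t\}$. Integrating,

$$\mathbb Eu\ge c\int_y^{\min\{x,y+1\}}\min\{1,t\}\,dt\ge c\min\Big\{1,\frac{x^2-y^2}{\max\{1,x\}}\Big\}.$$

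Since $x^2-y^2=k\mu$ and $x^2\le k\lambda$, this gives the lower bound on $\mathbb EX$.

**The variance.** By independence,

$$\operatorname{Var}X=\lambda\,\mathbb Eu^2+\mu^2\operatorname{Var}u.$$

Since $u_k(0,0)=0$, the first term is at most $e^{Ck}\lambda\min\{1,\lambda\}$. The second is at most $e^{Ck}\lambda^2$, because $\mu\le\lambda$. It remains to bound it by $e^{Ck}\lambda$ when $\mu>0$.

Put $\Delta=\sqrt{\lambda_+}-\sqrt{\lambda_-}\ge\mu/\sqrt{2\lambda}$. In the integral that defines $U(\sqrt{\lambda_+}+G_1,\sqrt{\lambda_-}+G_2)$, the sign differs from $1$ only if $|G_1|+|G_2|+|v_1|+|v_2|\ge\Delta$. By (14) and $\int\zeta_k=1$,

$$\big|U(\sqrt{\lambda_+}+G_1,\sqrt{\lambda_-}+G_2)-1\big|\le e^{Ck}\,\frac{1+|G_1|+|G_2|}\Delta.$$

The variable $u$ is a conditional expectation of a variable with the same law as this value of $U$. Jensen's inequality gives

$$\operatorname{Var}u\le\mathbb E(u-1)^2\le e^{Ck}\lambda/\mu^2,$$

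which completes the proof. □

## References

BALAKRISHNAN, S. and WASSERMAN, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Ann. Statist.* **47**, 1893–1927.

BERAN, R. and DÜMBGEN, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**, 1826–1856.

BULL, A. D. and NICKL, R. (2013). Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* **156**, 889–919.

CAI, T. T. and LOW, M. G. (2006). Adaptive confidence balls. *Ann. Statist.* **34**, 202–228.

CANONNE, C. L., JAIN, A., KAMATH, G. and LI, J. (2022). The price of tolerance in distribution testing. *Proc. 35th Conference on Learning Theory*.

CARPENTIER, A. (2013). Honest and adaptive confidence sets in $L_p$. *Electron. J. Statist.* **7**, 2875–2923.

DEO, N. and RANDRIANARISOA, T. (2023). On adaptive confidence sets for the Wasserstein distances. *Bernoulli* **29**, 2119–2141.

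DEVORE, R. A. and POPOV, V. A. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* **305**, 397–414.

DEVROYE, L. and GYÖRFI, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley, New York.

DIAKONIKOLAS, I. and KANE, D. M. (2016). A new approach for testing properties of discrete distributions. *Proc. 57th IEEE Symposium on Foundations of Computer Science*.

GERBER, P. R., HAN, Y. and POLYANSKIY, Y. (2023). Minimax optimal testing by classification. *Proc. 36th Conference on Learning Theory*.

GINÉ, E. and NICKL, R. (2010). Confidence bands in density estimation. *Ann. Statist.* **38**, 1122–1170.

GOLDENSHLUGER, A. and LEPSKI, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* **159**, 479–543.

INGSTER, Yu. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

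JANG, W., GENOVESE, C. and WASSERMAN, L. (2004). Nonparametric confidence sets for densities. Technical report, Carnegie Mellon University.

JIAO, J., HAN, Y. and WEISSMAN, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* **64**, 6672–6706.

KANIA, L., MANOLE, T., WASSERMAN, L. and BALAKRISHNAN, S. (2025). Testing imprecise hypotheses. Preprint.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

LERASLE, M. (2012). Adaptive non-asymptotic confidence balls in density estimation. *ESAIM Probab. Statist.* **16**, 61–85.

LOW, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25**, 2547–2554.

ROBINS, J. and VAN DER VAART, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229–253.
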